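# Spectral analysis for nonlocal problems: the regional fractional Laplacian and its Toeplitz-plus-tridiagonal systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable jumps confined to an interval are governed by the regional fractional Laplacian, which linear finite elements turn into a Toeplitz-plus-tridiagonal matrix. Two-term eigenvalue asymptotics are known for the restricted fractional Laplacian [Kwaśnicki, *J. Funct. Anal.*, 262 (2012)], while the spectral analysis of the regional matrices was left open in [Chen, Ekström and Serra-Capizzano, arXiv:1808.09595]. For order $1<\alpha<2$ and Dirichlet conditions on $(0,1)$, we prove that the regional operator has eigenvalues
$$\lambda_j=(j\pi-2\varphi_\alpha)^\alpha+\tfrac2\pi\Gamma(\alpha-1)\sin\tfrac{\pi\alpha}2+o(1),$$
with an explicit phase $\varphi_\alpha$. For the matrices on a uniform mesh of size $h$ we prove a corresponding three-term quantization rule. It holds as $j\to\infty$, uniformly for $j\pi h$ in compact subsets of $[0,\theta_*)$ that avoid a closed null set not containing $0$. Here $\theta_*=\pi$ for the stiffness–mass pencil. For the stiffness matrix alone $\theta_*>\pi/2$, and $\theta_*=\pi$ if $\alpha\ge4/3$.

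## 1. Introduction

Nonlocal diffusion on a bounded domain depends on what happens to jumps that would leave the domain. If they kill the particle, the generator is the restricted fractional Laplacian. If they are suppressed, it is the regional fractional Laplacian, which generates the censored stable process [2]. On an interval with a uniform mesh, the first operator has a Toeplitz stiffness matrix and the second has a Toeplitz-plus-tridiagonal one.

Chen, Ekström and Serra-Capizzano [6] proved two-grid convergence for the latter matrices when $1<\alpha<2$. They also located the eigenvalues for a constant kernel, where the matrix is a rank-one correction of a matrix in the $\tau$ algebra [1]. They closed with two questions on the fractional kernel, one about its spectral features and one about multigrid convergence. This paper concerns the first.

For the restricted operator on $(0,1)$, Kwaśnicki [14] proved $\lambda_j=(j\pi-(2-\alpha)\pi/4)^\alpha+O(1/j)$. This was extended to other symbols in [13] and sharpened by Zhang [17]. Individual eigenvalues of Toeplitz matrices are described in [4, 7], and expansions in integer powers of the mesh size underlie the extrapolation method of [9]. These results concern truncations of translation-invariant operators, and the regional operator is not one. It differs from the restricted operator by a potential of size $\operatorname{dist}(x,\partial\Omega)^{-\alpha}$, which scales like the operator itself. Its eigenvalues have been computed numerically [8, 11], but we know of no earlier determination of their second asymptotic term.

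We prove (Theorem 5.2) that, for $1<\alpha<2$ and Dirichlet conditions on $(0,1)$,
$$\lambda_j=(j\pi-2\varphi_\alpha)^\alpha+\frac2\pi\,\Gamma(\alpha-1)\sin\frac{\pi\alpha}2+o(1),\qquad j\to\infty,\tag{1.1}$$
where
$$\varphi_\alpha=\frac{(2-\alpha)\pi}{8}-\frac1\alpha\int_0^\infty\log\left(1-\frac{\Gamma(\alpha)\sin(\pi\alpha/2)}{\big|\Gamma\big(\frac{1+\alpha}2+\mathrm it\big)\big|^2\cosh\pi t}\right)dt.\tag{1.2}$$
The first term of (1.2) is Kwaśnicki's phase. The second is positive, so censoring moves the high eigenvalues by a fixed multiple of their spacing.

The same proof treats the finite element matrices (Theorem 5.3). There $\varphi_\alpha$ becomes the value at $0$ of a phase function $\eta(\theta)$, with $\theta\approx j\pi h$. One formula covers the bulk of the spectrum and the transition to (1.1), with two restrictions. The frequency $\theta$ must stay below a threshold $\theta_*$, which is $\pi$ when the symbol is monotone. It must also stay away from a closed null set $\mathcal Z\not\ni0$. The formula contains a term of order $h^\alpha$, which rules out smooth expansions in integer powers of $h$ (Corollary 5.4).

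As in the constant-kernel analysis of [6], we compare the problem with one that is diagonal in the sine basis. The correction now has unbounded rank, and we count eigenvalues by the Birman–Schwinger principle. The link between level shifts in a large box and scattering phases goes back to Fukuda and Newton [10]. Our definition of the phase is Pushnitski's representation of the spectral shift function [15]. Formula (1.2) comes from dilation invariance and a trace computation in the spirit of Kac [12].

Section 2 introduces the scheme, its symbols and a counting lemma. Section 3 constructs the phase on the half-line and evaluates it at $\theta=0$. Section 4 passes to a finite interval. The eigenvalue formulas are proved in Section 5, and Section 6 contains closing remarks.

## 2. Preliminaries: numerical scheme

### 2.1. The eigenvalue problems

Throughout, $1<\alpha<2$ is fixed, $C_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$ and $\kappa=C_\alpha/\alpha$. For an interval $D$ put
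$$a_D(u)=\frac{C_\alpha}2\int_D\int_D\frac{(u(x)-u(y))^2}{|x-y|^{1+\alpha}}\,dy\,dx,$$
and let $a_D(u,v)$ be the associated bilinear form. The form $a_{\mathbb R}$ has Fourier symbol $|\xi|^\alpha$. We use the Hardy inequality [3]
$$\int_0^\infty u^2x^{-\alpha}\,dx\le C\,a_{(0,\infty)}(u),\qquad u\in H_0^{\alpha/2}(0,\infty).\tag{2.1}$$

Let $\Omega=(0,1)$. The continuous problem is to find $u\in H^{\alpha/2}_0(\Omega)$ with
$$a_\Omega(u,v)=\lambda(u,v)\qquad\forall v\in H_0^{\alpha/2}(\Omega).\tag{2.2}$$
Recall that $H_0^{\alpha/2}(\Omega)$ is, with equivalent norms, the space of series $\sum c_l\sin l\pi x$ with $\sum l^\alpha c_l^2<\infty$.

Let $h=1/N$, and let $\phi_1,\dots,\phi_{N-1}$ be the interior hat functions. Write $T_{N-1}(f)$ for the Toeplitz matrix generated by $f$. The stiffness matrix of [6] is
$$A_h=\big[a_\Omega(\phi_i,\phi_j)\big]=h^{1-\alpha}T_{N-1}(f)-\Big[\kappa\int_0^1\big(x^{-\alpha}+(1-x)^{-\alpha}\big)\phi_i\phi_j\,dx\Big],$$
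where
$$f(t)=16\sin^4(t/2)\,S(t),\qquad S(t)=\sum_{n\in\mathbb Z}|t+2\pi n|^{\alpha-4}.$$
We study
$$A_hu=\lambda\,h\,T_{N-1}(\mu)\,u\tag{2.3}$$
for two choices of $\mu$. The choice $\mu=\mu_c:=(2+\cos t)/3$ gives the stiffness–mass pencil. The choice $\mu=1$ gives the eigenvalues of $h^{-1}A_h$.

Eigenvalues are listed as $\lambda_1\le\lambda_2\le\cdots$, and $h=0$ refers to problem (2.2).

### 2.2. The symbols

Put $g=f/\mu$, and let $\theta_*$ be the least $\theta\in(0,\pi]$ with $g(\theta)=g(\pi)$.

**Lemma 2.1.** *We have $g'>0$ on $(0,\theta_*)$ and $g\ge g(\theta_*)$ on $[\theta_*,\pi]$. If $\mu=\mu_c$ or $\alpha\ge4/3$, then $\theta_*=\pi$. In all cases $\theta_*>\pi/2$.*

*Proof.* Let $w=\sin^2(t/2)$. Insert $|\xi|^\alpha=c\int_0^\infty\xi^2(\xi^2+\tau^2)^{-1}\tau^{\alpha-1}d\tau$, where $c>0$, into $f$ and sum over $n$. This gives
$$f=4c\int_0^\infty\Big(w-\frac{\sinh\tau}{\tau}\,\frac{w^2}{w+\sinh^2(\tau/2)}\Big)\tau^{\alpha-3}\,d\tau .$$
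Hence $f$ is strictly concave in $w$. Since $\mu$ is positive and affine in $w$, the numerator $f_w\mu-f\mu_w$ of $g_w$ is strictly decreasing. It is positive near $w=0$, which proves the first assertion.

At $w=1$ this numerator equals $32(S-S'')(\pi)$ if $\mu=1$, and $\frac{32}3(2S-S'')(\pi)$ if $\mu=\mu_c$. Since $S''(\pi)\le(4-\alpha)(5-\alpha)\pi^{-2}S(\pi)$, it is positive in the two stated cases. Finally, $f(\pi/2)=2^{1-\alpha}f(\pi)<f(\pi)$. ∎

### 2.3. The phase of a rank-one family

Let $\mathcal H$ be a real Hilbert space, and let $v\cdot w$ be the complex bilinear extension of its inner product. A *pair* $(X,b)$ consists of a bounded self-adjoint $X$ with essential spectrum in $(-\infty,1)$ and a vector $b\in\mathcal H$. We also denote it by $K=X+\mathrm i\,b\otimes b$, and call it *regular* if $1-K$ is invertible.

For $0<\tau<\pi$, let $n(\tau)$ be the number of eigenvalues of $X+(\cot\tau)\,b\otimes b$ that exceed $1$. The *phase* of the pair is
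$$\eta(K)=\int_0^\pi n(\tau)\,d\tau .$$

We write $K_n\rightsquigarrow K$ if $b_n\to b$ and there are self-adjoint splittings $X_n=P_n+C_n$, $X=P+C$ such that:

- $0\le P_n\le q_0<1$ and $P_n\to P$ strongly;
- $C_n\to C$ in norm, and $C$ is compact.

These conditions imply the requirement on the essential spectrum of $X_n$ for large $n$.

**Lemma 2.2.**

1. *$n(\tau)=\#\{m\in\mathbb Z,\ m\ge0:\ \tau+m\pi<\eta(K)\}$.*
2. *If $K$ is regular, then $\sigma(K):=b\cdot(1-K)^{-1}b=(e^{2\mathrm i\eta(K)}-1)/(2\mathrm i)$.*
3. *If $K_n\rightsquigarrow K$ and $K$ is regular, then $(1-K_n)^{-1}$ exists and is uniformly bounded for large $n$, and $\eta(K_n)\to\eta(K)$.*

*Proof.* (1) The function $n$ is nonincreasing and lower semicontinuous. Its values differ by at most one, because the operators differ by rank one. These facts give the formula.

(2) Let $v=(1-K)^{-1}b$. The imaginary part of $\bar v\cdot(1-K)v=\bar\sigma$ gives $\operatorname{Im}\sigma=|\sigma|^2$. Thus $\sigma=e^{\mathrm i\tau_0}\sin\tau_0$ for some $\tau_0\in[0,\pi)$.

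The operator $1-X-(\cot\tau)b\otimes b$ is singular exactly when $(\cot\tau-\mathrm i)\sigma=1$, that is, when $\tau=\tau_0$. If $\tau_0=0$, then $n$ is constant. If $\tau_0>0$, a null vector is not orthogonal to $b$, by regularity, so $n$ jumps at $\tau_0$. In both cases $\eta\equiv\tau_0\pmod\pi$.

(3) The operators $Y_n=(1-P_n)^{-1/2}$ converge strongly. Congruence by $Y_n$ turns $1-X_n-y\,b_n\otimes b_n$ into $1-Y_nC_nY_n-y\,Y_nb_n\otimes Y_nb_n$. The latter converges in norm for every $y\in\mathbb C$. Taking $y=\mathrm i$ gives the bound on the inverses. Taking $y=\cot\tau$ shows that the counting functions converge for $\tau\ne\tau_0$. They are uniformly bounded, since each varies by at most one, so their integrals converge. ∎

## 3. The phase function: a half-line problem

We use units in which the wave number is $1$ and the mesh size is $\theta\in[0,\theta_*)$. All constants are uniform for $\theta$ in compact subsets of this interval.

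For $\theta>0$ the *nodes* are the points of $\theta\mathbb Z$. Functions and kernels given at the nodes are extended by linear interpolation in each variable, and $\Delta_\theta$ is the centred second difference quotient. For $\theta=0$ every point is a node, $\Delta_0=d^2/dx^2$, and $\pi/\theta=\infty$.

Define
$$F(\xi)=\theta^{-\alpha}f(\theta\xi),\qquad d(\xi)=F(\xi)-\theta^{-\alpha}g(\theta)\mu(\theta\xi),\qquad\omega(\xi)=4\theta^{-2}\sin^2(\theta\xi/2).$$
At $\theta=0$ these mean $|\xi|^\alpha$, $|\xi|^\alpha-1$ and $\xi^2$. By Lemma 2.1, $d$ is negative on $[0,1)$, positive on $(1,\pi/\theta]$, and has a simple zero at $1$. Put
$$\nu=\nu(\theta)=\frac2{d'(1)}=\frac{2\theta^{\alpha-1}}{\mu(\theta)g'(\theta)},\qquad\nu(0)=\frac2\alpha,$$
and define $r$ by
$$\frac1{d(\xi)}=\frac\nu2\,\frac{\omega'(1)}{\omega(\xi)-\omega(1)}+r(\xi).\tag{3.1}$$

**Lemma 3.1.** *We have $|r(\xi)|\le C(1+|\xi|)^{-\alpha}$ for $|\xi|\le\pi/\theta$. The function $\gamma(z)=\frac1{2\pi}\int_{-\pi/\theta}^{\pi/\theta}r(\xi)e^{\mathrm i\xi z}d\xi$ satisfies $|\gamma(z)|+|\Delta_\theta\gamma(z)|\le Cz^{-2}$ at all nodes $z\neq0$.*

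*Proof.* Near $[-\pi,\pi]$ we have $f(t)=|t|^\alpha f_1(t)+t^4f_2(t)$, with smooth $f_1,f_2$ and $f_1(0)=1$. So, away from $\xi=0$, the functions $d,\omega$ and their derivatives depend continuously on $\theta\in[0,\theta_*)$.

The poles at $\pm1$ in (3.1) cancel. Hence $r$ is even, of class $C^1$, and periodic if $\theta>0$. For $|\xi|\le\min(2,\pi/\theta)$, both $r$ and $r'$ are bounded and $|r''|\le C|\xi|^{\alpha-2}$.

For $2\le|\xi|\le\pi/\theta$ and $n\le2$,
$$d\ge c|\xi|^\alpha,\qquad\omega-\omega(1)\ge c\xi^2,\qquad|d^{(n)}|\le C|\xi|^{\alpha-n},\qquad|\omega^{(n)}|\le C|\xi|^{2-n}.$$
Thus $|r^{(n)}|\le C|\xi|^{-\alpha-n}$ there. Since $\alpha>1$, both $r''$ and $(\omega r)''$ have bounded $L^1$ norm on $(-\pi/\theta,\pi/\theta)$. Two integrations by parts, distributional if $\theta=0$, give the result. ∎

Let $\mathcal H=L^2((0,\infty)^2)$ and
$$(\mathcal Bu)(x,y)=\Big(\frac{C_\alpha}2\Big)^{1/2}\frac{u(x)+u(y)}{(x+y)^{(1+\alpha)/2}},\qquad\text{so that}\quad\|\mathcal Bu\|^2\le2\kappa\int_0^\infty|u|^2x^{-\alpha}dx.\tag{3.2}$$
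For odd $u\in H^{\alpha/2}(\mathbb R)$ we have $\frac12a_{\mathbb R}(u)=a_{(0,\infty)}(u)+\|\mathcal Bu\|^2$. By (2.1) and (3.2), there is $q_0<1$ with
$$\|\mathcal Bu\|^2\le q_0\cdot\tfrac12a_{\mathbb R}(u).\tag{3.3}$$

Let $s_\xi$ be the interpolant of $\sin\xi x$, and put $\beta(\xi)=\mathcal Bs_\xi$. The bounds $|s_\xi|\le\min(1,\xi x)$ and $|s_\xi-s_{\xi'}|\le\min(2,|\xi-\xi'|x)$ give
$$\|\beta(\xi)\|^2\le C\xi^{\alpha-1},\qquad\|\beta(\xi)-\beta(\xi')\|^2\le C|\xi-\xi'|^{\alpha-1}.\tag{3.4}$$
By dominated convergence, $\beta(\xi)$ is continuous in $\theta$. For $\theta>0$,
$$s_\xi(x)=\sum_{n\in\mathbb Z}\frac{4\sin^2(\theta\xi/2)}{(\theta\xi+2\pi n)^2}\,\sin\big((\xi+2\pi n/\theta)x\big).\tag{3.5}$$
Consequently $u=(2/\pi)^{1/2}\int_0^{\pi/\theta}\phi F^{-1/2}s_\xi\,d\xi$ satisfies $\frac12a_{\mathbb R}(u)=\int_0^{\pi/\theta}\phi^2$, and this also holds for $\theta=0$. By (3.3), the operator
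$$U_\theta:L^2(0,\infty)\to\mathcal H,\qquad U_\theta\phi=(2/\pi)^{1/2}\int_0^{\pi/\theta}\phi F^{-1/2}\beta\,d\xi,$$
satisfies $\|U_\theta\|^2\le q_0$. Define
$$X_\theta=\frac2\pi\,\mathrm{p.v.}\!\int_0^{\pi/\theta}\frac{\beta(\xi)\otimes\beta(\xi)}{d(\xi)}\,d\xi,\qquad b_\theta=\nu^{1/2}\beta(1),\qquad K_\theta=X_\theta+\mathrm i\,b_\theta\otimes b_\theta .$$
For $\theta=0$ the integral converges strongly at infinity, as the next proof shows. We set
$$\eta(\theta)=\eta(K_\theta),\qquad\mathcal Z=\{\theta\in[0,\theta_*):K_\theta\text{ is not regular}\}.\tag{3.6}$$

**Lemma 3.2.** *If $\theta_n\to\theta$ in $[0,\theta_*)$, then $K_{\theta_n}\rightsquigarrow K_\theta$. The set $\mathcal Z$ is relatively closed and has measure zero, and $\eta$ is continuous on its complement.*

*Proof.* Put $P_\theta=U_\theta1_{\{\xi>2\}}U_\theta^*$, so that $0\le P_\theta\le q_0$. For $\xi>2$ we have $|1/d-1/F|\le C\xi^{-2\alpha}$. By (3.4) and dominated convergence, the integral for $X_\theta-P_\theta$ converges in trace norm and is continuous in $\theta$ in that norm.

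The vector $U_\theta\phi$ is continuous in $\theta$ when $\phi$ has compact support in $(0,\infty)$. If $v$ is bounded with compact support in the open quadrant, then $|U_\theta^*v(\xi)|\le C\xi^{-\alpha/2}$, which lies in $L^2(2,\infty)$. So $1_{\{\xi>2\}}U_\theta^*v$ is continuous in $\theta$ as well. By density, $P_\theta$ is strongly continuous. This proves the first assertion. Lemma 2.2(3) then gives the closedness of $\mathcal Z$ and the continuity of $\eta$.

Let $\beta_1$ denote $\beta$ for mesh size $1$, and consider the trace class operators
$$M(z)=\frac2\pi\int_0^\pi\frac{\beta_1(t)\otimes\beta_1(t)}{f(t)-z\mu(t)}\,dt,\qquad\operatorname{Im}z>0 .$$
By (3.4) and the Plemelj formula, $M$ extends continuously in trace norm to the interval $(0,g(\theta_*))$. A dilation shows that $K_\theta$ is unitarily equivalent to $M(g(\theta)+\mathrm i0)$ for $\theta>0$. The analytic function $\det(1-M(z))$ tends to $1$ as $z\to\mathrm i\infty$. By the Luzin–Privalov theorem its boundary zeros form a null set. Since $g'>0$, so does $\mathcal Z$. ∎

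**Theorem 3.3.** *We have $0\notin\mathcal Z$ and $\eta(0)=\varphi_\alpha$, with $\varphi_\alpha$ given by (1.2).*

*Proof.* Let $\theta=0$, $U=U_0$ and $Q=U^*U$.

(I) *Diagonalization of $Q$.* Let $-1<\operatorname{Re}p<\alpha$. On $x>0$, the two one-sided fractional derivatives of order $\alpha$ map $x_+^p$ to $\frac{\Gamma(1+p)}{\Gamma(1+p-\alpha)}x^{p-\alpha}$ and $\frac{\Gamma(\alpha-p)}{\Gamma(-p)}x^{p-\alpha}$ [16]. Their sum, divided by $2\cos(\pi\alpha/2)$, is
$$(-\Delta)^{\alpha/2}x_+^p=\tfrac1\pi\Gamma(1+p)\Gamma(\alpha-p)\sin\big(\pi(\tfrac\alpha2-p)\big)\,x^{p-\alpha}.$$
The beta integral gives
$$C_\alpha\int_0^\infty\frac{y^p\,dy}{(x+y)^{1+\alpha}}=\tfrac1\pi\Gamma(1+p)\Gamma(\alpha-p)\sin\tfrac{\pi\alpha}2\;x^{p-\alpha}.$$

Write $u\in C_c^\infty(0,\infty)$ as $u(x)=(2\pi)^{-1/2}\int v(t)x^{(\alpha-1)/2+\mathrm it}dt$. The form $a_{(0,\infty)}(u)$ is the energy of the zero extension of $u$ minus $\kappa\int u^2x^{-\alpha}$. Half the energy of the odd extension is the energy of the zero extension plus $C_\alpha\iint u(x)u(y)(x+y)^{-1-\alpha}$. These two forms therefore equal $\int m|v|^2$ and $\int m_0|v|^2$, respectively, where
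$$m=\Gamma_t\cosh\pi t-\kappa,\qquad m_0=\Gamma_t\big(\cosh\pi t+\sin\tfrac{\pi\alpha}2\big),\qquad\Gamma_t=\tfrac1\pi\big|\Gamma(\tfrac{1+\alpha}2+\mathrm it)\big|^2.$$

Let $\phi$ be $\xi^{\alpha/2}$ times the unitary sine transform of $u$. Then $U\phi=\mathcal Bu$, so $\|\phi\|^2=\int m_0|v|^2$ and $\|U\phi\|^2=\int(m_0-m)|v|^2$. By homogeneity, the Mellin transform of $\phi$ at $-t$ is $v(t)$ times a factor independent of $u$. Hence, in the variable $\zeta=\log\xi$, the operator $Q$ is the Fourier multiplier
$$q(t)=1-m(t)/m_0(t),\qquad0\le q\le q_0 .$$
Stirling's formula gives $q(t)=O(|t|^{-\alpha})$, so $q\in L^1$.

(II) *A relative determinant.* For $z\notin[0,\infty)$ put $K(z)=Up_zU^*$, where $p_z=\xi^\alpha/(\xi^\alpha-z)$. By (3.4), $K(z)-K(-1)$ is analytic in trace norm and has trace norm limits at $1\pm\mathrm i0$. Moreover $K(1+\mathrm i0)=K_0$ and $K(1-\mathrm i0)=K_0^*$. For $0\le s\le1$ let
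$$D_s(z)=\det\big[(1-sK(z))(1-sK(-1))^{-1}\big].$$
For $z=-e^{\alpha a}$ with $a$ real we have $0\le K(z)\le q_0$, so
$$\log D_s(z)=-\sum_{n\ge1}\frac{s^n}n\operatorname{Tr}\big(K(z)^n-K(-1)^n\big).$$

By the polar decomposition of $U$, we may replace $K(z)$ in these traces by $Q^{1/2}p_zQ^{1/2}$. Here $p_z=p(\zeta-a)$ with $p(\zeta)=(1+e^{-\alpha\zeta})^{-1}$.

Let $k\in L^2$ be the convolution kernel of $Q^{1/2}$, and let $k_\zeta$ be its translate by $\zeta$. The operator $(Q^{1/2}pQ^{1/2})^n$ has a continuous kernel, with diagonal $e_n(\zeta)=\big(p(Qp)^{n-1}k_\zeta,k_\zeta\big)$. The translates of $p$ tend strongly to $0$ and $1$ in the two directions. Hence
$$e_n(-\infty)=0,\qquad e_n(+\infty)=\frac1{2\pi}\int_{\mathbb R}q^n\,dt.$$
The trace of a trace class operator with continuous kernel is the integral of its diagonal [5]. Therefore
$$\operatorname{Tr}\big(K(z)^n-K(-1)^n\big)=\int_{\mathbb R}\big(e_n(\zeta-a)-e_n(\zeta)\big)\,d\zeta=-\frac a{2\pi}\int_{\mathbb R}q^n\,dt.$$
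Summing over $n$ and continuing analytically, we obtain
$$D_s(z)=(-z)^{\varphi(s)/\pi},\qquad\varphi(s)=-\frac1\alpha\int_0^\infty\log(1-sq(t))\,dt.$$

(III) *Identification of the phase.* We have $D_s(1\pm\mathrm i0)=e^{\mp\mathrm i\varphi(s)}\ne0$, so $sK_0$ is regular. By the rank-one determinant formula and Lemma 2.2(2),
$$e^{2\mathrm i\varphi(s)}=\det\big[(1-sK_0^*)(1-sK_0)^{-1}\big]=1+2\mathrm i\,\sigma(sK_0)=e^{2\mathrm i\eta(sK_0)}.$$
Both $\varphi(s)$ and $\eta(sK_0)$ are continuous in $s$ and vanish at $s=0$, so they coincide. Thus $\eta(0)=\frac1\alpha\int_0^\infty\log(m_0/m)\,dt$.

Finally, differentiation in $a$ gives
$$\int_0^\infty\log\Big(1+\frac{\cos a}{\cosh\pi t}\Big)dt=\frac\pi8-\frac{a^2}{2\pi},\qquad0\le a\le\frac\pi2.$$
For $a=\pi(\alpha-1)/2$ the right side is $\alpha(2-\alpha)\pi/8$. This yields (1.2). ∎

## 4. Counting the eigenvalues of (2.2) and (2.3): a finite interval

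Put $\Lambda_h(L)=h^{-\alpha}g(Lh)$ and $\Lambda_0(L)=L^\alpha$. We count the eigenvalues below $\Lambda_h(L)$, where $L\notin\pi\mathbb Z$ is large and $\theta=Lh<\theta_*$. A dilation by $L$ turns $\Omega$ into $(0,L)$ and the mesh size into $\theta$.

The problem splits into functions that are symmetric $(+)$ or antisymmetric $(-)$ about $L/2$. Let $\mathcal P_+$ be the odd and $\mathcal P_-$ the even positive integers, and put $\xi_l=l\pi/L$. Below, $\sum_l$ runs over $l\in\mathcal P_\pm$ with $l<N$, where $N=\infty$ if $h=0$.

A function of either class is $u=\sum_lc_ls_{\xi_l}$, and this formula extends it to $\mathbb R$. Let $\Pi$ be multiplication by $1_{\{x<L\}}$ in $\mathcal H$. Then
$$\tfrac12a_{(0,L)}(u)=\frac L4\sum_lF(\xi_l)c_l^2-\|\Pi\mathcal Bu\|^2.\tag{4.1}$$
Indeed, by (3.5) and Parseval's identity, the energy integral over $(0,L)\times\mathbb R$ equals $\frac L2\sum_lF(\xi_l)c_l^2$. Each of its parts $y<0$ and $y>L$ equals $\|\Pi\mathcal Bu\|^2$.

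For a nodal function $u$ on $[0,L/2]$ with $u(0)=0$, define its extension $u^\sharp$ by
$$u^\sharp(x)=\pm u(L-x)\ \text{ on }(L/2,L],\qquad u^\sharp(x+L)=\mp u^\sharp(x).$$
Kernels are extended in both variables. Define, at the nodes,
$$G(x,y)=\nu\sin(\min(x,y))\,e^{\mathrm i\max(x,y)},$$
$$R=\frac2\pi\int_0^{\pi/\theta}r(\xi)\,s_\xi\otimes s_\xi\,d\xi,\qquad R_L=\frac4L\sum_lr(\xi_l)\,s_{\xi_l}\otimes s_{\xi_l}.$$
The outgoing Dirichlet Green function of $-\Delta_\theta-\omega(1)$ on the half-line is $2G/(\nu\omega'(1))$. So (3.1) gives
$$K_\theta=\mathcal B(G+R)\mathcal B^*.$$
Its counterpart on the interval is
$$K^\pm=\Pi\mathcal B(G^\sharp+R_L)\mathcal B^*\Pi=X^\pm+\mathrm i\,b^\pm\otimes b^\pm,\qquad b^\pm=\nu^{1/2}\Pi\mathcal Bs_1^\sharp .$$
The term with $R_L$ is bounded, by (4.1) and Lemma 3.1.

Let $\chi$ be multiplication by the indicator of $(0,L/4)^2$, and put $\delta=L^{(1-\alpha)/2}$.

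**Lemma 4.1.** *For $K=K_\theta$ and $K=K^\pm$, with the corresponding $b$, we have $\|(1-\chi)K\|+\|(1-\chi)b\|\le C\delta$. The contribution of $R$ or $R_L$ to $(1-\chi)K$ has norm $O(L^{-\alpha/2})=o(\delta)$. Moreover,*
$$\chi b^\pm=\chi b_\theta,\qquad\|\chi(K^\pm-K_\theta)\chi\|\le CL^{-\alpha}.$$

*Proof.* Integrating $(x+y)^{-1-\alpha}$ over $\max(x,y)>L/4$ gives
$$\|(1-\chi)\mathcal Bu\|\le C\delta\|u\|_\infty,\qquad\|(1-\chi)\mathcal Bu\|\le CL^{-\alpha/2}\|u\|_{L^2(0,\infty)}.$$
If $|u|$ is $L$-periodic, it also gives $\|(1-\chi)\Pi\mathcal Bu\|\le CL^{-\alpha/2}\|u\|_{L^2(0,L)}$.

Both $|G(x,y)|$ and $|G^\sharp(x,y)|$ are at most $C\min(1,y)$. By (3.2), $G\mathcal B^*$ and $G^\sharp\mathcal B^*$ are bounded from $\mathcal H$ to $L^\infty$. By (3.4) and Lemma 3.1,
$$\|R\mathcal B^*v\|^2_{L^2(0,\infty)}\le C\|v\|^2\int_0^{\pi/\theta}r(\xi)^2\xi^{\alpha-1}d\xi\le C\|v\|^2.$$
The corresponding sum bounds $\|R_L\mathcal B^*v\|_{L^2(0,L)}$. This proves the first two assertions.

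For large $L$, the blocks cut off by $\chi$ involve only nodes in $[0,L/3]$. There $G^\sharp=G$ and $s_1^\sharp=s_1$. Poisson summation gives, at the nodes,
$$(R_L-R)(x,y)=\gamma_L(x-y)-\gamma_L(x+y),\qquad\gamma_L(z)=\sum_{n\ne0}(\mp1)^n\gamma(z+nL).$$
The function $\gamma_L$ is even, and Lemma 3.1 gives $|\gamma_L|+|\Delta_\theta\gamma_L|\le CL^{-2}$ for $|z|\le2L/3$. Hence
$$|(R_L-R)(x,y)|\le CL^{-2}\min(1,xy)\le CL^{-2}(xy)^{1/2}.$$
The last bound survives interpolation, by concavity. By (3.2), $\|\chi(K^\pm-K_\theta)\chi\|$ is at most
$$CL^{-2}\Big(\int_0^L\!\!\int_0^L(xy)^{1-\alpha}dx\,dy\Big)^{1/2}\le CL^{-\alpha}.\qquad∎$$

**Lemma 4.2.** *As $L\to\infty$, uniformly for $\theta$ in compact subsets of $[0,\theta_*)\setminus\mathcal Z$,*
$$\eta(K^\pm)=\eta(\theta)-\frac{\kappa\,\nu(\theta)\mu_c(\theta)}{2(\alpha-1)}\,L^{1-\alpha}+o(L^{1-\alpha}).$$

*Proof.* It suffices to consider a sequence with $L\to\infty$ and $\theta\to\theta_\infty\in[0,\theta_*)\setminus\mathcal Z$. Write $\eta_\infty=\eta(\theta_\infty)$.

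Since $\chi\to1$ strongly, Lemmas 3.2 and 4.1 show that each of $K_\theta$, $K^\pm$, $\chi K_\theta\chi$ and $\chi K^\pm\chi$ tends to $K_{\theta_\infty}$ in the sense $\rightsquigarrow$. By Lemma 2.2, all four phases tend to $\eta_\infty$, and the four operators $(1-K)^{-1}$ are uniformly bounded.

Let $K=K^\pm$. The following computation also applies to $K_\theta$ if $\Pi$ and $\sharp$ are omitted. Write $K$ and $b$ in blocks with respect to $\chi\mathcal H\oplus(1-\chi)\mathcal H$, and put
$$v=(1-K_{11})^{-1}b_1,\qquad w=b_2+K_{21}v .$$
Then $\|w\|\le C\delta$. Since $K$ is complex symmetric, block elimination gives
$$\sigma(K)=\sigma(K_{11})+w\cdot\big(1-K_{22}-K_{21}(1-K_{11})^{-1}K_{12}\big)^{-1}w=\sigma(K_{11})+w\cdot w+o(\delta^2).\tag{4.2}$$

By Lemma 4.1,
$$w=\nu^{1/2}(1-\chi)\Pi\mathcal B\psi^\sharp+o(\delta),\qquad\psi=s_1+\nu^{-1/2}G\mathcal B^*v .$$
For a node $x$, the function $G(x,\cdot)-\nu e^{\mathrm ix}s_1$ vanishes on $[0,x]$ and is bounded by $C\min(1,y)$. By (3.2) and Lemma 2.2(2),
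$$\begin{aligned}\psi(x)&=\sin x+\sigma(K_{11})e^{\mathrm ix}+O\big((1+x)^{(1-\alpha)/2}\big)\\&=e^{\mathrm i\eta_\infty}\sin(x+\eta_\infty)+o(1)+O\big((1+x)^{(1-\alpha)/2}\big).\end{aligned}$$
On long intervals, the interpolant of $\sin(x+\eta_\infty)$ has mean tending to $0$ and mean square tending to $\mu_c(\theta)/2$. This is uniform because $\theta$ stays away from $\pi$. So, weak-$*$ in $L^\infty(0,\infty)$,
$$\psi^\sharp(L\,\cdot)\rightharpoonup0,\qquad\psi^\sharp(L\,\cdot)^2\rightharpoonup\tfrac12e^{2\mathrm i\eta_\infty}\mu_c(\theta_\infty).$$
Rescaling the integral for $w\cdot w$ by $L$, we get
$$\delta^{-2}\,w\cdot w\to\tfrac12e^{2\mathrm i\eta_\infty}\nu(\theta_\infty)\mu_c(\theta_\infty)\;C_\alpha\iint_W\frac{dx\,dy}{(x+y)^{1+\alpha}}.$$
For $K_\theta$, the set $W$ is the part of the quadrant where $\max(x,y)>1/4$. For $K^\pm$ it is the subset where also $x<1$. The weight is integrable on $W$.

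By Lemma 4.1, the values of $\sigma(K_{11})$ in the two cases differ by $O(L^{-\alpha})=o(\delta^2)$. Also $C_\alpha\int_1^\infty\!\int_0^\infty(x+y)^{-1-\alpha}dy\,dx=\kappa/(\alpha-1)$. Subtracting the two versions of (4.2) gives
$$\sigma(K^\pm)-\sigma(K_\theta)=-e^{2\mathrm i\eta_\infty}\frac{\kappa\,\nu(\theta_\infty)\mu_c(\theta_\infty)}{2(\alpha-1)}\,\delta^2+o(\delta^2).$$
Both phases tend to $\eta_\infty$. By Lemma 2.2(2), the left side therefore equals $(e^{2\mathrm i\eta_\infty}+o(1))\big(\eta(K^\pm)-\eta(\theta)\big)$. ∎

**Lemma 4.3.** *For large $L\notin\pi\mathbb Z$, the number of eigenvalues of class $\pm$ below $\Lambda_h(L)$ is*
$$\#\{l\in\mathcal P_\pm:\ l\pi<L+2\eta(K^\pm)\}.$$

*Proof.* By (4.1), this number is the negative index of the form $\mathfrak d(u)-\|\Pi\mathcal Bu\|^2$, where $\mathfrak d(u)=\frac L4\sum_ld(\xi_l)c_l^2$. No $d(\xi_l)$ vanishes.

Complete the square in $\mathfrak d(u)-2\,v\cdot\Pi\mathcal Bu+\|v\|^2$, once in $v$ and once in $u$. Comparing negative indices, we find that the required number is $\#\{l\in\mathcal P_\pm:l\pi<L\}$ plus the number of eigenvalues above $1$ of
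$$\Pi\mathcal B\Big(\frac4L\sum_l\frac{s_{\xi_l}\otimes s_{\xi_l}}{d(\xi_l)}\Big)\mathcal B^*\Pi .\tag{4.3}$$

Insert (3.1). The term $r$ produces $R_L$. The other term produces $H(x,y)\pm H(x,L-y)$, where $H$ is $\nu\omega'(1)/2$ times the Dirichlet Green function of $-\Delta_\theta-\omega(1)$ on $(0,L)$. Thus $H(x,y)=\nu\sin x\,\sin(L-y)/\sin L$ at nodes $x\le y$.

Let $l_0$ be the least element of $\mathcal P_\pm$ with $l_0\pi>L$, and put $\tau=(l_0\pi-L)/2\in(0,\pi)$. At nodes $x\le y\le L/2$,
$$H(x,y)\pm H(x,L-y)=\nu\sin x\,(\cos y+\cot\tau\,\sin y).$$
So (4.3) equals $X^\pm+(\cot\tau)\,b^\pm\otimes b^\pm$. By Lemma 2.2(1), its number of eigenvalues above $1$ is $\#\{m\ge0:(l_0+2m)\pi<L+2\eta(K^\pm)\}$. Adding the two counts proves the lemma. ∎

## 5. Eigenvalue asymptotics for (2.2) and (2.3)

Put
$$\Phi_h(L)=L+2\eta(Lh)-\frac{\kappa\,\nu(Lh)\mu_c(Lh)}{\alpha-1}\,L^{1-\alpha}.$$

**Lemma 5.1.** *Let $\Theta\subset[0,\theta_*)\setminus\mathcal Z$ be compact. For all large $j$, and all $h$ with $j\pi h\in\Theta$, we have $\lambda_j=\Lambda_h(L_j)$ with $L_jh<\theta_*$. Uniformly in $h$,*
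$$L_j=j\pi+O(1),\qquad\Phi_h(L_j)=j\pi+o(j^{1-\alpha}).$$

*Proof.* Let $\Theta'$ be a compact relative neighbourhood of $\Theta$ in $[0,\theta_*)\setminus\mathcal Z$, and let $0<\varepsilon<1$. Let $\mathcal N(L)$ be the number of eigenvalues below $\Lambda_h(L)$. Add Lemma 4.3 over the two classes and use Lemma 4.2. For large $L\notin\pi\mathbb Z$ with $Lh\in\Theta'$, this gives
$$\#\{l\ge1:l\pi<\Phi_h(L)-\varepsilon L^{1-\alpha}\}\le\mathcal N(L)\le\#\{l\ge1:l\pi<\Phi_h(L)+\varepsilon L^{1-\alpha}\}.\tag{5.1}$$

Choose $C\notin\pi\mathbb Z$ such that $|\Phi_h(L)-L|\le C-1$ whenever $L\ge1$ and $Lh\in\Theta'$. Since $h<1/j$, we have $Lh\in\Theta'$ for $|L-j\pi|\le C+1$ and large $j$. Applying (5.1) at $L=j\pi\pm C$ gives $\lambda_j=\Lambda_h(L_j)$ with $|L_j-j\pi|\le C$.

Now $\mathcal N(L)\le j-1$ just below $L_j$, and $\mathcal N(L)\ge j$ just above it. Let $L\to L_j$ from each side in (5.1). Since $\Phi_h$ is continuous there, $|\Phi_h(L_j)-j\pi|\le\varepsilon L_j^{1-\alpha}$. ∎

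**Theorem 5.2.** *Let $1<\alpha<2$. The eigenvalues of the regional Dirichlet problem (2.2) on $(0,1)$ satisfy*
$$\lambda_j=(j\pi-2\varphi_\alpha)^\alpha+\frac2\pi\,\Gamma(\alpha-1)\sin\frac{\pi\alpha}2+o(1),\qquad j\to\infty,$$
*with $\varphi_\alpha$ given by (1.2). In particular, all but finitely many of them are simple.*

*Proof.* By Theorem 3.3 we may take $\Theta=\{0\}$ and $h=0$ in Lemma 5.1. This gives
$$L_j=j\pi-2\varphi_\alpha+\frac{2\kappa}{\alpha(\alpha-1)}(j\pi)^{1-\alpha}+o(j^{1-\alpha}).$$
Raise this to the power $\alpha$, and note that $2\kappa/(\alpha-1)=\frac2\pi\Gamma(\alpha-1)\sin(\pi\alpha/2)$. ∎

**Theorem 5.3.** *Let $1<\alpha<2$ and $\mu\in\{1,\mu_c\}$. The set $\mathcal Z$ of (3.6) is a relatively closed null subset of $[0,\theta_*)$ that does not contain $0$. The function $\eta$ is continuous off $\mathcal Z$, and $\eta(0)=\varphi_\alpha$.*

*Let $\Theta\subset[0,\theta_*)\setminus\mathcal Z$ be compact. As $j\to\infty$, uniformly over $h=1/N$ with $j\pi h\in\Theta$, the eigenvalues of (2.3) are $\lambda_j=h^{-\alpha}g(\theta_j)$, where*
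$$N\theta_j+2\eta(\theta_j)=j\pi+\frac{2\kappa}{\alpha-1}\,\frac{\mu_c(\theta_j)}{\mu(\theta_j)\,g'(\theta_j)}\,h^{\alpha-1}+o(j^{1-\alpha}).\tag{5.2}$$
*In particular,*
$$h^\alpha\lambda_j=g(j\pi h)-2h\,g'(j\pi h)\big(\eta(j\pi h)+o(1)\big).\tag{5.3}$$

*Proof.* The first part is Lemma 3.2 and Theorem 3.3. Equation (5.2) is Lemma 5.1 with $\theta_j=L_jh$ and the definition of $\nu$.

For (5.3), note that $\theta_j=j\pi h+O(h)$ and $h<1/j$. The functions $\eta(\theta)$ and $\theta^{1-\alpha}g'(\theta)>0$ are uniformly continuous near $\Theta$. Hence $\theta_j=j\pi h-2h(\eta(j\pi h)+o(1))$, and $g'=(1+o(1))\,g'(j\pi h)$ between $\theta_j$ and $j\pi h$. The mean value theorem gives (5.3). ∎

**Corollary 5.4.** *There is no nondegenerate interval $I\subset(0,\theta_*)$ and Lipschitz function $c_1$ on $I$ such that*
$$h^\alpha\lambda_j=g(j\pi h)+c_1(j\pi h)\,h+o(h^\alpha)$$
*holds uniformly for $j\pi h\in I$ as $h\to0$.*

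*Proof.* Suppose they exist, and shrink $I$ to a compact interval disjoint from $\mathcal Z$. Comparison with (5.3) gives $\eta=-c_1/(2g')$, so $\eta$ is Lipschitz on $I$. On a smaller interval, $\eta(\theta_j)=\eta(j\pi h)+O(h)$. Then (5.2) yields
$$h^\alpha\lambda_j=g(j\pi h)+c_1(j\pi h)\,h+\frac{2\kappa}{\alpha-1}\,\frac{\mu_c(j\pi h)}{\mu(j\pi h)}\,h^\alpha+o(h^\alpha).$$
The coefficient of $h^\alpha$ is positive, which is a contradiction. ∎

## 6. Conclusions

For $1<\alpha<2$, we determined the Dirichlet eigenvalues of the regional fractional Laplacian on an interval up to an error that tends to zero. Relative to the restricted operator, censoring changes the phase in the second term and adds a constant third term. The same two effects appear in the quantization rule (5.2) for the Toeplitz-plus-tridiagonal matrices.

Several questions remain. We have not shown that $\mathcal Z$ is empty, and Theorem 5.3 does not cover indices for which $j\pi h$ approaches or exceeds $\theta_*$. For $\theta>0$ we have no closed formula for $\eta(\theta)$. For $\alpha\le1$ the potential $x^{-\alpha}$ is not integrable at infinity, and the construction of Section 3 does not apply.
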